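# The Exponent of Min-Sum Clustering in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $k$, min-sum all-pairs $k$-clustering has a polynomial time approximation scheme in every metric. We ask how far this can be improved when the $n$ points lie in a normed space of fixed dimension $d$. Assume the randomized Exponential Time Hypothesis. For every $d\ge 18$ we construct a norm on $\mathbb{R}^d$ under which, for every $k\ge2$, an exact algorithm with running time $O(n^a)$, or an approximation scheme with running time $O((n/\epsilon)^a)$, must have $a=\Omega(k\,2^{cd})$. Here $c>0$ is an absolute constant. For the $\ell_1$ and $\ell_\infty$ norms and large $d$ we get $a=\Omega(kd/\log d)$. The first bound is nearly tight: under every norm, a randomized algorithm finds an optimum with $n^{k\,2^{O(d)}\log^2k}$ arithmetic operations and distance evaluations. The same exponents bound, unconditionally, the largest possible number of optimal clusterings.

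## 1 Introduction

**Problem statement and motivation.** In Min-Sum All-Pairs $k$-Clustering we are given a set $V$ of $n$ points with a distance function $\delta$. We must split $V$ into $k$ clusters, and we pay $\delta(x,y)$ for each pair $\{x,y\}$ that shares a cluster. For $k=2$ the optimal solutions are the maximum cuts.

Fernandez de la Vega, Karpinski, Kenyon, and Rabani [4] gave polynomial time approximation schemes for fixed $k$ in two settings. The first is an arbitrary metric, which includes every norm on $\mathbb{R}^d$. The second is squared Euclidean distance. They regard $d$ as part of the input. In the second setting, low dimension makes approximation unnecessary: Inaba, Katoh, and Imai [8] find an optimum in time $n^{O(kd)}$, because each optimal cluster is described by $O(d)$ parameters.

One might expect the first setting to behave similarly, with an exact algorithm or a fully polynomial scheme whose exponent is polynomial in $k$ and $d$. We show that, under a standard hypothesis, it does not. For the worst norm the exponent is exponential in $d$, even for two clusters.

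**Our results.** Our running time lower bounds assume the randomized Exponential Time Hypothesis (ETH). They apply to exact algorithms running in time $O(n^a)$ and to $(1+\epsilon)$-approximation schemes running in time $O((n/\epsilon)^a)$. They hold for each fixed $k\ge2$ and $d$ separately, so the constant factor in the running time may depend on both.

For every $d\ge18$ we give a polyhedral norm on $\mathbb{R}^d$ that forces $a=\Omega(k\,2^{cd})$. For $\ell_1^d$ with $d\ge18$, and for $\ell_\infty^d$ with $d\ge2^{17}$, we get $a=\Omega(kd/\log d)$ (Theorem 6). In particular, the exponent grows at least linearly with $k$ already in $\ell_1^{18}$. With no hypothesis, the same construction gives sets of distinct points with $n^{\Omega(k2^{cd})}$ and $n^{\Omega(kd/\log d)}$ optimal clusterings, respectively (Theorem 7).

To show that the first bound has the right form, we prove an upper bound whose exponent is nearly linear in $k$. In a metric with doubling constant $\lambda$, a randomized algorithm finds an optimum with $n^{k\lambda^{O(1)}\log^2k}$ operations, and the same quantity bounds the number of optima (Theorem 15). Every norm on $\mathbb{R}^d$ has $\lambda\le9^d$. Thus, under randomized ETH, the exponent for the worst $d$-dimensional norm is $k\,2^{\Theta(d)}$ up to a factor of $O(\log^2k)$.

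Our lower bounds do not cover the Euclidean norm. For $\ell_1$ and $\ell_\infty$ we do not determine the dependence on $d$.

**Related work.** In general metrics the problem is NP-hard for $k=2$ [5]. Karthik, Lee, Rabani, Schwiegelshohn, and Zhou [12] recently improved the metric scheme of [4] to time $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$. Under Gap-ETH they also exclude time $2^{o(k/\epsilon)}2^{o(n)}$ in general metrics. Neither hardness result bounds the dimension.

Karpinski, Lingas, and Sledneu [10] solved the case $k=2$ exactly on the line and in tree metrics, and asked about higher dimensions. Naderi, Rezapour, and Salavatipour [13] gave a quasi-polynomial time approximation scheme in doubling metrics. For $k$-median in $\mathbb{R}^4$, Cohen-Addad, de Mesmay, Rotenberg, and Roytman [2] exclude time $f(k)n^{o(k)}$ under ETH. With a polynomial list of candidate centers, however, that problem has exponent $O(k)$ in every metric. We know of no earlier lower bound on the exponent of min-sum clustering with $k$ and $d$ both fixed.

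Several of our tools have precedents. Dallal and Krauthgamer [3] use multiplicities that grow from scale to scale in a lower bound on dimension reduction for this objective. Defining a norm by a convex hull of difference vectors is familiar from the study of equilateral sets [14]. Our algorithm estimates sums from guessed samples as in [1, 4], and assigns points by a matching with guessed cluster sizes as in [4]. Separating clearly decided points from doubtful ones appears in [11]. Counting optima through the success probability of a randomized algorithm follows [9].

## 2 Preliminaries

As in [4], we write $\delta(x,Y)=\sum_{y\in Y}\delta(x,y)$, $\delta(X,Y)=\sum_{x\in X}\delta(x,Y)$, and $\delta(X)=\delta(X,X)$. A clustering $C_1,\dots,C_k$ costs $\frac12\sum_j\delta(C_j)$. Clusters may be empty. Logarithms are to base 2.

Our lower bounds concern bounded-error randomized algorithms in the usual bit model, on rational coordinates of $O(\log n)$ bits. They are unaffected by factors polynomial in this bit length. Our upper bound counts arithmetic operations, comparisons, uniform random choices, and evaluations of $\delta$.

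### 2.1 Properties of Metric Spaces

The *doubling constant* is the least integer $\lambda\ge2$ such that every subset can be partitioned into at most $\lambda$ parts of at most half its diameter. Hence $\lambda^{\lceil\log\beta\rceil}$ parts suffice to divide the diameter by $\beta\ge1$. The usual volume argument gives $\lambda\le9^d$ in a $d$-dimensional normed space.

We will also use sets with repeated points.

**Proposition 1.** Let $V$ be divided into groups of coincident points, and fix a clustering. Independently for each group, choose a uniformly random member and move the whole group to that member's cluster. The expected cost of the result equals the original cost.

*Proof:* Pairs within a group cost nothing. The probability that two groups end up together equals the fraction of the pairs between them that were together originally. □

### 2.2 Properties of Norms

**Definition:** An *$m$-frame* in a normed space consists of vectors $u,v_1,\dots,v_m$ such that, for some $\mu\in[1,3/2]$,

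- $\|v_p\|=1$ for all $p$;
- $\|v_p+v_q\|=\|v_p-v_q\|=\mu$ for all $p\ne q$;
- $\|u+w\|=1$ for all $w\in\mathrm{conv}\{\pm v_1,\dots,\pm v_m\}$.

**Proposition 2.** Each of the following spaces has an $m$-frame with rational coordinates:

1. $\ell_\infty^{m+1}$;
2. $\ell_1^{m+1}$, if $m+1$ is a power of two;
3. for every integer $D\ge1$ and $m=\lfloor e^{D/400}\rfloor$, some polyhedral normed space of dimension at most $D+1$.

*Proof:* For the first space take the standard basis. For the second take the rows of a Sylvester–Hadamard matrix divided by $m+1$, with $u$ the constant row. Then each $u+w$ is nonnegative and has coordinate sum 1. In both cases $\mu=1$.

For the third, let $\langle x,y\rangle=\frac1D\sum_ix_iy_i$. By Hoeffding's inequality [6], two random vectors in $\{\pm1\}^D$ have $|\langle x,y\rangle|>0.1$ with probability at most $2e^{-D/200}$. So there are $v_1,\dots,v_m\in\{\pm1\}^D$ with $|\langle v_p,v_q\rangle|\le0.1$ for $p\neq q$. On their span, take as unit ball the convex hull of the generators $\pm v_p$ and $\frac23(\pm v_p\pm v_q)$, $p\ne q$.

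Every generator lies on the boundary of this ball. Indeed, $v_p$ maximizes $\langle\cdot,v_p\rangle$ over the generators. For $w=\pm v_p\pm v_q$, the functional $\langle\cdot,w\rangle$ is at least $1.2$ at $\frac23w$ and at most $1.1$ at every other generator. This gives the first two conditions with $\mu=3/2$. Finally, add a coordinate, put $\|(x,\xi)\|=\max\{\|x\|,|\xi|\}$, and let $u=(0,1)$. □

We write $E\oplus_1E'$ for the direct sum in which the norms add. The plane $\ell_\infty^2$ is isometric to $\ell_1^2$ by a rational linear map.

### 2.3 A Hard Labeling Problem

An instance of *Edge Labeling* is a simple bipartite graph $G$ with $N$ edges and maximum degree 3. Each pair $\{e,f\}$ of adjacent edges carries a sign $J_{ef}\in\{\pm1\}$. The task is to choose labels $s_e\in\{\pm1\}$ minimizing the *energy*
$$\mathcal E(s)=\sum_{\{e,f\}\text{ adjacent}}(1-J_{ef}s_es_f).$$

Randomized ETH states that for some $\gamma>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{\gamma v})$. By the sparsification lemma [7], the same then holds, with a smaller $\gamma$, when $v$ counts both variables and clauses.

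**Proposition 3.** Under randomized ETH there is $\gamma>0$ such that Edge Labeling cannot be solved in time $O(2^{\gamma N})$.

*Proof:* Apply the standard linear size reduction from 3-SAT to Not-All-Equal 3-SAT, and take the incidence graph of the resulting formula. Replace each variable by a tree of equality nodes of degree at most 3. Put a negation node on each negated occurrence. Then subdivide every edge by an equality node, which makes the graph simple and bipartite.

Use $J=1$ at equality nodes and $J=-1$ elsewhere. An equality or negation node contributes 0 if it is respected, and a positive amount otherwise. A clause contributes 6 if its three labels are equal, and 2 otherwise. So the minimum energy is twice the number of clauses exactly when the formula is satisfiable. □

## 3 The Hard Instances

Fix $k\ge2$ and a normed space $E$ with a rational $m$-frame. We encode Edge Labeling in $E\oplus_1\ell_1^{16}$.

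A label is stored in two opposite sites, which two given clusters must share, one site each. The sites are arranged in $L$ levels along the direction $u$, and each cluster receives $m$ sites per level. The frame makes all ways of sharing equally expensive. Multiplicities that grow geometrically with the level make it unprofitable to put two opposite sites together. Thus $n$ points store about $km\log n/\log(32m)$ free bits. A small perturbation in a constant number of further coordinates then charges the energy.

Let $G$ be an instance with $N$ edges. Put $h=\lfloor k/2\rfloor$ and $B=32m$, and let $L$ be an integer with $mL\ge N/h+3$.

1. *Groups.* Greedily divide the left nodes of $G$ into $h$ groups of total degree at most $mL$. Do the same on the right. Contract the groups, and add dummy edges to obtain an $mL$-regular bipartite multigraph. The *ends* of an edge are its left group $i$ and its right group $j$, where $1\le i,j\le h$. By König's theorem the multigraph splits into $mL$ perfect matchings. Index them by a *level* $\ell\in\{1,\dots,L\}$ and a *slot* $p\in\{1,\dots,m\}$.

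2. *Sites and anchors.* An edge $e$ of level $\ell$ has two *sites* $(e,+1)$ and $(e,-1)$, each of weight $w_e=B^\ell$. Let $S$ be the total weight of the sites, and put
$$\xi=\frac1{20S^3},\qquad W=40S^6.$$
There are also $h$ left *anchors* and $k-h$ right anchors, each of weight $W$. We identify each group with the anchor having the same side and index. If $k$ is odd, one anchor has no edges.

3. *First block, in $E$.* If $e$ has level $\ell$ and slot $p$, put $(e,s)$ at $2\ell u+sv_p$. Put all anchors at the origin.

4. *Second block, in $\ell_1^3$.* Put left anchor $i$ at $\xi(i,0,-k)$ and right anchor $j$ at $\xi(0,j,k)$. Put both sites of an edge with ends $i,j$ at $\xi(i,j,(i-j)/2)$.

5. *Six blocks in $\ell_\infty^2$.* A node of $G$ carries at most three adjacent pairs. Give them distinct classes, from $\{1,2,3\}$ at a left node and from $\{4,5,6\}$ at a right node. The pairs of one class are then disjoint. Number them $1,2,\dots$, and use one block per class. If $\{e,f\}$ has number $r$, put
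$$(e,s)\text{ at }\xi(r,\ s\alpha_{ef}),\qquad (f,s)\text{ at }\xi(r,\ J_{ef}s\alpha_{ef}),\qquad \alpha_{ef}=\frac1{\kappa_{ef}w_ew_f}.$$
Here $\kappa_{ef}\in\{1,2\}$ is the number of ends that $e$ and $f$ share. In this block, all other sites and all anchors are at the origin.

6. *Last coordinate.* Let $n=S+kW$ and $\zeta=1/(2n^2W^2)$. Replace each site or anchor of weight $w$ by $w$ points, with last coordinates $\zeta,2\zeta,\dots,w\zeta$.

The result is a set of $n$ distinct points. Since $S\le kB^{L+1}/16$,
$$n\le k^7(32m)^{6L+6}.\tag{1}$$
For fixed $k$ and $E$, the coordinates have $O(\log n)$ bits and can be written down in time $n\cdot\mathrm{poly}(N,L)$.

## 4 Analysis of the Hard Instances

The *reduced cost* of a clustering is its cost with the last coordinate ignored. A clustering is *whole* if it splits no site and no anchor. It is *regular* if, in addition, the anchors lie in distinct clusters and every edge has one site in the cluster of each of its ends. Regular clusterings correspond to labelings of the edges, including the dummy edges: $s_e$ is the sign of the site at the left end of $e$.

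**Lemma 4.** The regular clustering with labels $s$ has reduced cost $c_0+\xi\mathcal E(s)$, where $c_0$ does not depend on $s$. Every other whole clustering has reduced cost at least $1/2$ more than every regular one.

*Proof:* Let $e\ne f$ share an end, and let their levels be $\ell,\ell'$. If $\ell=\ell'$, their slots differ. By the frame conditions, the first block distance between a site of $e$ and a site of $f$ is
$$\rho_{ef}=\begin{cases}\mu&\text{if }\ell=\ell',\\ 2|\ell-\ell'|&\text{otherwise,}\end{cases}$$
whatever the signs. Their second block distance does not depend on the signs either.

In a block of step 5 the signs matter only if $\{e,f\}$ is a pair of that class, because every $\alpha$ is at most $1/2$. In a regular clustering such a pair contributes $w_ew_f\xi\alpha_{ef}(1-J_{ef}s_es_f)$ to each of its $\kappa_{ef}$ common clusters. These contributions add up to $\xi\mathcal E(s)$.

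Anchors differ only in the second block. There, a site with ends $i,j$ is at distance
$$\xi\Big(|i-i'|+k+\frac{i+j}2\Big)\quad\text{and}\quad\xi\Big(|j-j'|+k+\frac{i+j}2\Big)$$
from left anchor $i'$ and right anchor $j'$, respectively. So a site is equally far from its two ends, and at least $\xi$ farther from every other anchor. This proves the first statement.

For the second statement, note that distances are at most $S$ in the first block, and at most $10S\xi$ in the blocks of steps 4 and 5 together. Hence pairs of sites cost at most $S^3$ in total, of which at most $1/4$ comes from steps 4 and 5. A regular clustering has reduced cost at most $2WS^2+S^3\le3WS^2$. A whole clustering can be irregular in three ways.

*Case 1: two anchors share a cluster.* This alone costs at least $W^2\xi=2WS^3\ge3WS^2+1$.

*Case 2: the anchors are separated, but some site is with neither of its ends.* Pairs of a site and an anchor then cost at least $W\xi=2S^3$ more than in a regular clustering. At most $S^3$ can be saved on pairs of sites.

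*Case 3: the anchors are separated and every site is with one of its ends, but some edge has both sites together.* Pairs of a site and an anchor cost the same as in a regular clustering. It suffices to show that the first block cost of pairs of sites rises by at least 1.

Consider the cluster of one group. Suppose it contains $1+y_e$ sites of each incident edge $e$, where $y_e\in\{-1,0,1\}$. The two sites of an edge are at distance 2, so the cost in question is
$$\sum_{\{e,f\}}(1+y_e)(1+y_f)w_ew_f\rho_{ef}+\sum_e(y_e^2+y_e)w_e^2 .$$
The constant term is the regular value. Every group has exactly one edge of each level and slot, so the coefficient of $y_e$ in the linear part is the same at both ends of $e$. The values of $y_e$ at the two ends are opposite. Hence the linear parts cancel when we sum over the clusters.

For the quadratic part, let $Q_\ell=\sum y_ew_e$ and $n_\ell=\sum y_e^2$, with both sums over the incident edges of level $\ell$. The quadratic part equals
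$$\sum_{\ell}\Big[\frac\mu2Q_\ell^2+\Big(1-\frac\mu2\Big)n_\ell B^{2\ell}+2Q_\ell\sum_{\ell'<\ell}(\ell-\ell')Q_{\ell'}\Big].$$
We have $|Q_\ell|\le n_\ell B^\ell\le mB^\ell$ and $\sum_{i\ge1}iB^{-i}\le2/B$. So the bracket is at least
$$n_\ell B^{2\ell}\Big(\frac14-\frac{4m}B\Big)=\frac{n_\ell B^{2\ell}}8 .$$
Every bracket is therefore nonnegative, and in some cluster one of them is at least 1. □

**Lemma 5.** The optimal clusterings are exactly the regular clusterings of minimum energy. Every other clustering costs more than $1+n^{-5}$ times the optimum.

*Proof:* Let $c_1$ be the least reduced cost of a regular clustering. Suppose a clustering splits some site or anchor, and apply Proposition 1 to its reduced cost. Given all the other random choices, at most one destination for the split site or anchor yields a regular clustering. The outcome is thus irregular with probability at least $1/W$. Together with Lemma 4, this shows that every clustering that is not regular has reduced cost at least $c_1+1/(2W)$.

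The last coordinate adds at most $n^2W\zeta/2=1/(4W)$ to any clustering. It adds the same amount to all regular ones, since the two sites of an edge have the same weight. Distinct energies differ by at least 2, and $2\xi\ge1/(4W)$. This proves the first statement, with a gap of at least $1/(4W)\ge1/(2n)$. The optimum is at most $n^3$, which gives the second statement. □

**Theorem 6.** Assume randomized ETH. There is an absolute constant $c>0$ such that the following holds for every $k\ge2$. In each of the spaces below, no algorithm finds an optimal min-sum $k$-clustering in time $O(n^a)$, and no algorithm, given $\epsilon\in(0,1)$, finds a $(1+\epsilon)$-approximate one in time $O((n/\epsilon)^a)$.

1. $\mathbb{R}^d$ with a polyhedral norm depending only on $d$, where $d\ge18$ and $a=ck\,2^{cd}$.
2. $\ell_1^d$ with $d\ge18$, or $\ell_\infty^d$ with $d\ge2^{17}$, where $a=ckd/\log d$.

*Proof:* First consider $E\oplus_1\ell_1^{16}$, where $E$ has a rational $m$-frame. Take the least admissible $L$. By (1) and $h\ge k/3$, for fixed $k$ and $m$,
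$$n=O\big(2^{18N\log(32m)/(km)}\big).$$
Run the assumed algorithm, with $\epsilon=n^{-5}$ in the approximate case. It takes time $O(n^{6a})$, and by Lemma 5 its output gives a labeling of minimum energy. Since it writes $n$ cluster labels, $6a\ge1$. Including the construction, Edge Labeling is solved in time
$$2^{108aN\log(32m)/(km)}\cdot\mathrm{poly}(N).$$
Proposition 3 therefore forces
$$a\ \ge\ \frac{\gamma\,km}{108\log(32m)} .$$

Now apply Proposition 2, adding unused coordinates where needed. For the first item take $D=d-17$. For $\ell_1^d$ let $m+1$ be the largest power of two not exceeding $d-16$. For $\ell_\infty^d$ let $m+1=\lfloor d/2^{16}\rfloor$, and use the isometric embedding of $\ell_\infty^{m+1}\oplus_1\ell_1^{16}$ that sends $(x,y)$ to the vector of all numbers $x_i+\theta\cdot y$ with $\theta\in\{\pm1\}^{16}$. □

**Theorem 7.** With no complexity assumption, there is an absolute constant $c>0$ such that the following holds for every $k\ge2$. For infinitely many $n$, each space in Theorem 6 contains $n$ distinct points with at least $n^a$ optimal partitions into $k$ clusters, where $a$ is given by the same formula.

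*Proof:* Let $G$ be empty, so that all edges are dummy edges. By Lemma 5 all $2^{hmL}$ regular clusterings are optimal. They are distinct partitions, since the anchors identify the clusters. By (1), their number is at least $n^{km/(20\log(32m))}$ for large $L$. Choose $m$ as in the previous proof. □

## 5 A Nearly Matching Algorithm

Let $V$ be an $n$-point metric space whose doubling constant is at most a given integer $\lambda$. We may assume $2\le k,\lambda\le n$. Put $\Lambda=\lambda^{26}$, let $K$ be the least power of two with $K\ge2^{14}k^2\Lambda$, and put
$$H=16\lambda^{34+2\log K},\quad R=H+4,\quad \Gamma=k^2KR\lambda^{4+\log K},\quad \nu=\lceil2^{17}\Lambda^2\ln(2k\Gamma^2)\rceil .$$
Replace each point by $K$ coincident copies. From now on $V$ denotes the enlarged set.

The algorithm keeps a clustering $\hat C_1,\dots,\hat C_k$, initially arbitrary. For each $j$ it also keeps a set $F_j$ of candidates for cluster $j$, initially $V$. We write $U_j=F_j\setminus\hat C_j$. For $z\in V$ and $x\in F_j\cap\hat C_l$ with $l\ne j$, define
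$$\mathrm{key}^{\pm}_{j,z}(x)=\delta(x,\hat C_j)-\delta(x,\hat C_l)\pm2b\,\delta(x,z),$$
where $b$ is the parameter of the current round. Let $L_j(z)$ consist of the $Rb$ points of smallest $\mathrm{key}^+_{j,z}$ from each set $F_j\cap\hat C_l$, $l\ne j$. Here and below, ties are broken arbitrarily, and a set with too few points is taken entirely.

The parameter $b$ is meant to bound the number of misplaced points. It starts at the least power of two that is at least $Kn$, and it is halved after each round. The last round has $b=K$. With $t=b/K$, a round consists of the following steps.

1. *Prune.* For each $j$, repeat the following while $U_j\neq\emptyset$ and a fresh fair coin shows heads. Pick $z\in U_j$ uniformly, and let $h=\lfloor|U_j|/(2k)\rfloor$. For each $l\neq j$, delete from $F_j$ all points of $F_j\cap\hat C_l$ except the $h$ of smallest $\mathrm{key}^-_{j,z}$.

2. *Form a pool.* For each $j$ with $U_j\ne\emptyset$, pick $c,c'\in U_j$ uniformly and independently. In the closed ball of radius $\delta(c,c')$ around $c$, take a maximal set that contains $c$ and whose pairwise distances exceed $\delta(c,c')/(8K)$. Call it the net of $j$. Let $P$ be the union of $L_j(z)$ over all $j$ and all $z$ in the net of $j$. If $P$ is empty, end the round.

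3. *Estimate.* For each $l$, pick $\hat q_l\in\{0,t,2t,\dots,b\}$ and $z_1,\dots,z_\nu\in P$ uniformly and independently. Let $\chi_l$ be $-1$ on $\hat C_l$ and $+1$ elsewhere, and put
$$\psi_l(x)=\delta(x,\hat C_l)+\frac{\hat q_l}\nu\sum_{i=1}^\nu\chi_l(z_i)\,\delta(x,z_i).$$

4. *Reassign.* For each $l$, pick an integer $i_l\in[-2K,2K]$ uniformly. Reassign the points of $P$ at minimum total cost, where sending $x$ to cluster $l$ costs $\psi_l(x)$ and cluster $l$ may receive at most $|\hat C_l\cap P|+i_lt$ of them. If this is infeasible, change nothing.

At the end, each original point goes to a cluster holding the largest number of its copies.

A run takes $n^{O(1)}$ operations. Each net has at most $\lambda^{\log(16K)}$ points, so $|P|\le\Gamma t$.

## 6 Analysis of the Algorithm

Fix an optimal clustering of the original points, and let $C_1,\dots,C_k$ be its extension to the copies. By Proposition 1 the extension is optimal. Points in different clusters $C_j$ are at positive distance. Put $\phi_j(x)=\delta(x,C_j)$, and define the *margin*
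$$g_j(x)=\begin{cases}\phi_j(x)-\phi_l(x)&\text{if }x\in C_l,\ l\ne j,\\ \min_{l\ne j}\phi_l(x)-\phi_j(x)&\text{if }x\in C_j.\end{cases}$$
Moving one point cannot lower the cost. Hence
$$\phi_j(x)-\phi_l(x)=g_j(x)\ge g_l(x)\ge0\qquad\text{for }x\in C_l,\ j\ne l.\tag{2}$$
When $j$ is fixed we write $g=g_j$ and $g(A)=\sum_{x\in A}g(x)$.

**Lemma 8.** Let one of the sets $A,B$ lie inside $C_j$ and the other outside. Let $c\in A$, $|A|=p$, and $|B|\le p/4$. If $g(z)\le\frac p4\delta(z,c)$ for all $z\in B$, then
$$\delta(c,B)\le5p\cdot\mathrm{diam}(A)+4\max_{x\in A}g(x).$$

*Proof:* Move the outside set into cluster $j$, and move each point of the inside set to its best other cluster. Let $I_l$ and $O_l$ be the sets entering and leaving cluster $l$. The cost of that cluster changes by
$$\delta(C_l,I_l)-\delta(C_l,O_l)+\tfrac12\delta(I_l)+\tfrac12\delta(O_l)-\delta(I_l,O_l).$$
Summed over $l$, the first two terms give $g(A)+g(B)$. We have $\{I_j,O_j\}=\{A,B\}$, the other sets $I_l$ partition $O_j$, and the other sets $O_l$ partition $I_j$. Optimality therefore gives
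$$\delta(A,B)\le g(A)+g(B)+\delta(A)+\delta(B).$$
Let $\omega=\mathrm{diam}(A)$. By the triangle inequality, $\delta(A,B)\ge p\,\delta(c,B)-p^2\omega/4$ and $\delta(B)\le2|B|\delta(c,B)\le\frac p2\delta(c,B)$. Also $\delta(A)\le p^2\omega$ and $g(B)\le\frac p4\delta(c,B)$. Substituting these bounds proves the lemma. □

The next lemma says that small margins cannot be widespread on both sides of a cluster boundary.

**Definition:** Let $1\le t\le T$ be integers. Points $x\notin C_j$ and $y\in C_j$ are *$(t,T)$-partners* if
$$\delta(x,y)>\frac{g(x)}t+\frac{g(y)}T .$$
A point $x\notin C_j$ is *$(t,T)$-exceptional* if it has at least $48t$ partners.

**Lemma 9.** At most $T\lambda^{26+2\log(T/t)}$ points are $(t,T)$-exceptional.

*Proof:* Put $\alpha=T/t$. For exceptional $x$, call its $32t$ closest partners *near* and the next $16t$ *far*. Let $\rho(x)$ be the largest distance from $x$ to a near partner. Then $g(x)<t\rho(x)$, and every near partner has margin less than $T\rho(x)$.

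Call a set $X$ of exceptional points *narrow* if $\mathrm{diam}(X)\le\frac12\max_{x\in X}\rho(x)$. We first show that a narrow set satisfies
$$|X|\le64T\lambda^{7+\log\alpha}.\tag{3}$$
Let $x\in X$ attain the maximum $\rho=\rho(x)$. Partition $X$ into at most $\lambda^{7+\log\alpha}$ parts of diameter at most $\rho/(128\alpha)$. Suppose some part contains a set $A$ of $64T$ points. Take $c\in A$, and let $B$ be the far partners of $x$. Every $y\in B$ has $\delta(y,c)\ge\delta(y,x)/2\ge\rho/2$ and $g(y)<T\delta(y,x)\le2T\delta(y,c)$. Lemma 8 gives
$$8t\rho\le\delta(c,B)\le\tfrac52t\rho+4t\rho,$$
which is impossible. This proves (3).

Now take an exceptional point with the least value $\rho^*$ of $\rho$. Let $A$ be its near partners, and let $c\in A$. By Lemma 8, every set $B$ of $t$ points $x\notin C_j$ with $g(x)\le8t\,\delta(x,c)$ satisfies
$$\delta(c,B)\le320t\rho^*+4T\rho^*\le324T\rho^*.$$
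So, apart from fewer than $t$ of them, the exceptional points satisfy $g(x)>8t\,\delta(x,c)$ or $\delta(x,c)\le324\alpha\rho^*$.

Those of the first kind have $\delta(x,c)<\rho(x)/8$, so they form a narrow set. Those of the second kind split into at most $\lambda^{12+\log\alpha}$ sets of diameter at most $\rho^*/2$, each of which is narrow. By (3), the total is at most $128T\lambda^{19+2\log\alpha}\le T\lambda^{26+2\log\alpha}$. □

We turn to the rounds. An *error* is a point of $\hat C_l\setminus C_l$ for some $l$. The state is *sound* if there are at most $b$ errors and $C_j\subseteq F_j$ for all $j$. The initial state is sound.

**Lemma 10.** Suppose the state is sound, and fix $j$ and $z$.

1. If $y\in C_j\setminus\hat C_j$ is not in $L_j(z)$, then at least $(R-1)b$ points $x\in U_j\setminus C_j$ satisfy $g(x)+g(y)\le4b\,\delta(y,z)$.
2. Pruning with $z$ preserves soundness if $h\ge b+|\{x\in U_j\setminus C_j:g(x)\le4b\,\delta(x,z)\}|$.

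*Proof:* Fix $l\ne j$ and let $D=\phi_j-\phi_l$. The function $D-\delta(\cdot,\hat C_j)+\delta(\cdot,\hat C_l)$ is a signed sum of at most $2b$ distance functions, so it is $2b$-Lipschitz. Let $\theta$ be its value at $z$. For $x\in F_j\cap\hat C_l$,
$$D(x)-4b\,\delta(x,z)\le\mathrm{key}^-_{j,z}(x)+\theta\le D(x)\le\mathrm{key}^+_{j,z}(x)+\theta\le D(x)+4b\,\delta(x,z).$$

For the first statement, let $y\in\hat C_l$. At least $Rb$ points of $F_j\cap\hat C_l$ precede $y$, and all but $b$ of them lie in $C_l$. By (2), each such $x\in C_l$ satisfies
$$g(x)=D(x)\le D(y)+4b\,\delta(y,z)\le-g(y)+4b\,\delta(y,z).$$

For the second statement, consider the points with $\mathrm{key}^-_{j,z}(x)+\theta\le0$. They form an initial segment of the order, and they include $C_j\cap\hat C_l$. Each of them is an error, or lies in $C_l$ and has $g(x)\le4b\,\delta(x,z)$. So the whole segment is kept. □

Fix $j$ and consider the state after step 1. Let $U^\circ$ be the set of points of $U_j\setminus C_j$ that are not $(t,16b)$-exceptional. By Lemma 9, at most $Hb$ points are exceptional. Define
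$$Z=\{x\in U^\circ:\ g(x)+g(x')\le\tfrac t2\,\delta(x,x')\text{ for some }x'\in U^\circ\setminus\{x\}\},$$
$$M=|Z|+Rb,\qquad N=|U_j|+Rb .$$
If $Z$ is a large part of $U_j$, then step 2 is likely to succeed. If it is a small part, then $U_j$ can be pruned a few rounds later. The next two lemmas make this precise.

**Lemma 11.** In a sound state, with probability at least $(M/N)^2/(K(R+1)^2)$ over the choice of $c,c'$ for $j$, the sets $L_j(z)$ with $z$ in the net of $j$ cover all but $96t$ points of $C_j\setminus\hat C_j$.

*Proof:* If $|U_j|\le Rb$, then $L_j(z)=U_j$ and nothing is missed. Assume $|U_j|>Rb$, so that $|U^\circ|\ge b$.

*Case 1: $|Z|\ge b$.* With probability at least $M/((R+1)N)$ we have $c\in Z$. Let $x'$ witness this. All but $96t$ points $y\in C_j$ are partners of neither $c$ nor $x'$. For these points,
$$\delta(c,y)+\delta(x',y)\le\frac{g(c)+g(x')}t+\frac{g(y)}{8b}\le\frac{\delta(c,y)+\delta(x',y)}2+\frac{g(y)}{8b}.$$
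As $\delta(x',y)>0$, we get $g(y)>4b\,\delta(c,y)$. By Lemma 10, each such $y\notin\hat C_j$ lies in $L_j(c)$.

*Case 2: $|Z|<b$.* With probability at least $b/N$, the point $c$ is among the $b$ points of $U^\circ$ with smallest margin. Any $(R-1)b$ points of $U_j\setminus C_j$ include more than $b$ points of $U^\circ$, and hence one with margin at least $g(c)$. So Lemma 10 gives, for every $z$,
$$g(c)+g(y)\le4b\,\delta(y,z)\qquad\text{for all }y\in C_j\setminus(\hat C_j\cup L_j(z)).\tag{4}$$
Let $Y$ be the set of points of $C_j\setminus(\hat C_j\cup L_j(c))$ that are not partners of $c$. For $y\in Y$, (4) with $z=c$ gives $\delta(c,y)\le g(c)/t+\delta(c,y)/4$. Thus
$$0<\delta(c,y)\le\frac{4g(c)}{3t}.$$
If $|Y|<t$ we are done. Otherwise, with probability at least $t/N$, the point $c'$ is among the $t$ points of $Y$ farthest from $c$. Every remaining $y\in Y$ then has a net point $z$ with
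$$4b\,\delta(y,z)\le\frac{4b}{8K}\cdot\frac{4g(c)}{3t}<g(c).$$
By (4), $y\in L_j(z)$. So at most $49t$ points are missed. The probability is at least $bt/N^2$, which suffices because $M\le(R+1)b$. □

Number the rounds $0,1,\dots$, and let a subscript $r$ denote the value of a quantity after step 1 of round $r$. Put $r_0=\log(16K)$, so that $8b_r=t_{r-r_0}/2$.

**Lemma 12.** Let $r\ge r_0$, and suppose that all states so far have been sound. If $|U_j|>8kM_{r-r_0}$ during step 1 of round $r$, then at least a $1/(8k)$ fraction of the choices of $z$ preserve soundness.

*Proof:* Put $r'=r-r_0$ and $X=(U_j\cap U^\circ_{r'})\setminus Z_{r'}$. A point that is in $U_j$ now but was not in round $r'$ has left $\hat C_j$. It was an error at one of the two times, so there are at most $2b_{r'}$ such points. In round $r'$, at most $(H+1)b_{r'}$ points of $U_j$ were outside $U^\circ_{r'}$. Hence
$$|U_j\setminus X|\le|Z_{r'}|+(H+3)b_{r'}=M_{r'}-b_{r'} .$$

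Let $X_0$ consist of the $\lceil|U_j|/(8k)\rceil$ points of $X$ with smallest margin, and let $z\in X_0$. If some $x\in X\setminus X_0$ had $g(x)\le4b_r\delta(x,z)$, then
$$g(x)+g(z)\le8b_r\delta(x,z)=\tfrac12t_{r'}\delta(x,z),$$
contrary to $z\notin Z_{r'}$. So the integer that $h$ must reach in Lemma 10 is at most $M_{r'}+|X_0|\le3|U_j|/(8k)$. It is therefore at most $h$. □

It remains to analyze steps 3 and 4. Each cluster is estimated to an accuracy proportional to its own number of errors. This keeps the exponent nearly linear in $k$.

**Lemma 13.** Suppose that the state is sound, $P\neq\emptyset$, and $P$ misses at most $96kt$ errors. With probability at least $\frac12((K+1)\Gamma^\nu)^{-k}$ over step 3, there are reals $a_1,\dots,a_k$ with the following properties. For every $x\in P$, the quantity $\psi_l(x)+a_l$ has a unique minimizer $l=\tau(x)$. Moreover, $x\in C_{\tau(x)}$ for all but $1604\Lambda k^2t+b/8$ points of $P$.

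*Proof:* Let $q_l=|(C_l\triangle\hat C_l)\cap P|$, so that $\sum_lq_l\le2b$. Fix a subset $Q_l$ of $(C_l\triangle\hat C_l)\cap P$ of size $t\lfloor q_l/t\rfloor$. Condition on the event that, for every $l$, we have $\hat q_l=|Q_l|$ and, unless $Q_l$ is empty, all $\nu$ samples lie in $Q_l$. Since $|P|\le\Gamma t$, this event has probability at least $((K+1)\Gamma^\nu)^{-k}$. Given it, the samples for each nonempty $Q_l$ are independent and uniform in $Q_l$.

Put $e_l=\phi_l-\psi_l$ and $t_l=400kt+\lceil q_l/(64\Lambda)\rceil$. For $x\in P\setminus C_l$ and $y\in P\cap C_l$, call the triple $(l,x,y)$ *bad* if
$$e_l(x)-e_l(y)\ge\tfrac12t_l\,\delta(x,y).$$
At most $97kt$ points of $C_l\triangle\hat C_l$ lie outside $Q_l$. They contribute less than $\frac14t_l\delta(x,y)$ to the left side. The rest is the deviation from its mean of an average of $\nu$ independent variables, each at most $q_l\delta(x,y)$ in absolute value. It is zero if $Q_l$ is empty. By Hoeffding's inequality, a triple is bad with probability at most
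$$\exp\big(-\nu/(2^{17}\Lambda^2)\big)\le\frac1{2k\Gamma^2}.$$
By Markov's inequality, with probability at least $1/2$ there are at most $t^2$ bad triples. Assume this holds.

Fix $l$. Give $x\in P\setminus C_l$ the value $e_l(x)-g_l(x)/2$, and give $y\in P\cap C_l$ the value $e_l(y)+g_l(y)/2$. While points of both kinds remain and the largest value of the first kind is at least the smallest of the second, discard the two points attaining these values.

Suppose $p$ points of each kind are discarded. All $p^2$ pairs of them satisfy $e_l(x)-e_l(y)\ge(g_l(x)+g_l(y))/2$. So each pair is bad or consists of $(t_l,t_l)$-partners. If $p>\Lambda t_l$, Lemma 9 shows that at least $(p-\Lambda t_l)^2$ of the pairs are bad. Hence $p\le\Lambda t_l+t\le2\Lambda t_l$. Over all $l$, the number of discarded points is at most
$$4\Lambda\sum_lt_l\le1604\Lambda k^2t+b/8 .$$

Choose $a_l$ strictly above the remaining values of the first kind and strictly below those of the second. These conditions are open, so we can also make all the minimizers unique. If $x\in P\cap C_j$ was never discarded, then for $l\ne j$, by (2),
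$$(\psi_l(x)+a_l)-(\psi_j(x)+a_j)>g_l(x)-\tfrac12g_l(x)-\tfrac12g_j(x)\ge0 .$$
Thus $\tau(x)=j$. □

**Lemma 14.** If the hypotheses and the conclusion of Lemma 13 hold, then with probability at least $(4K+1)^{-k}$, step 4 leaves at most $b/4$ errors.

*Proof:* Let $n_l=|\tau^{-1}(l)|$. This differs from $|\hat C_l\cap P|$ by at most $2b$. So with the stated probability every capacity lies in $[n_l,n_l+t)$. Let $\tau'$ be the computed assignment.

Draw an arc from $\tau(x)$ to $\tau'(x)$ for each $x$ on which they differ. There is no directed cycle. Restoring $\tau$ along a cycle would preserve the cluster sizes and strictly lower the cost, since the terms $a_l$ cancel. The arcs therefore split into $\sum_l\max\{0,|\tau'^{-1}(l)|-n_l\}\le kt$ paths, each with fewer than $k$ arcs. The number of errors is at most
$$96kt+1604\Lambda k^2t+b/8+k^2t\le2^{11}\Lambda k^2t+b/8\le b/4 .\qquad\square$$

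**Theorem 15.** Let $2\le k\le n$, and consider an $n$-point metric with doubling constant at most a given $\lambda$. One run of the algorithm outputs any given optimal clustering with probability at least $n^{-k\lambda^{O(1)}\log^2k}$. Consequently there are at most $n^{k\lambda^{O(1)}\log^2k}$ optimal clusterings, and one of them can be found with probability $2/3$ in that many operations. In a $d$-dimensional normed space the bound is $n^{k\,2^{O(d)}\log^2k}$.

*Proof:* Call a run *good* if it meets the following conditions.

- It does no pruning in rounds $r<r_0$.
- In each later round it prunes $U_j$ exactly as long as $|U_j|>8kM_{r-r_0}$, always preserving soundness.
- Steps 2, 3, and 4 succeed in the sense of Lemmas 11, 13, and 14.

If $P$ is empty after a successful step 2, there are already at most $96kt\le b/4$ errors. So a good run stays sound and ends with at most $K/4$ errors. It therefore outputs the given optimum.

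The lemmas bound the conditional probability of each good choice, given the history. By backward induction on the tree of choices, the probability of a good run is at least the minimum, over good runs, of the product of these bounds. We estimate this product, using that there are $O(\log n)$ rounds and that $K=n^{O(1)}$.

*Step 1.* Fix $j$. The quantity $|U_j|+8b$ does not increase between rounds, because $U_j$ gains at most $2b$ points while $b$ is halved. Each pruning at least halves $U_j$, and in a good run it happens only when $|U_j|\ge8b$. So it multiplies this quantity by at most $3/4$. There are thus $O(\log n)$ prunings for each $j$. Each contributes a factor of at least $1/(16k)$, and stopping contributes at least $1/2$ per round. The total over all $j$ is $n^{-O(k\log k)}$.

*Step 2.* Fix $j$. For $r\ge r_0$ we have $N_r\le9kM_{r-r_0}$. For every $r$ we have $M_r\ge1$ and $N_r\le3RKn$. The product therefore telescopes:
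$$\prod_r\frac{N_r}{M_r}\le(3RKn)^{r_0}(9k)^{O(\log n)} .$$
Since $r_0=O(\log(k\lambda))$ and $\log R=O(\log\lambda\cdot\log(k\lambda))$, the factors from Lemma 11 contribute at least $n^{-k\lambda^{O(1)}\log^2k}$ in total.

*Steps 3 and 4.* Each round contributes $2^{-O(k\nu\log\Gamma)}$. Here $\log\Gamma=O(\log\lambda\cdot\log(k\lambda))$ and $\nu=O(\Lambda^2\log\Gamma)$. The total is again at least $n^{-k\lambda^{O(1)}\log^2k}$.

This proves the probability bound. Different optima are disjoint outcomes of a run, which bounds their number. Repeating the algorithm and keeping the cheapest result gives the stated number of operations. For normed spaces, use $\lambda\le9^d$. □
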